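# The Number of Common Gaussian Streams Needed in $p$-Transmitter/$q$-Receiver Fading Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper considers Gaussian fading multiple-access channels with $p$ transmitters, $q$ receivers and common information. The receivers know the i.i.d. fading state, and each transmitter knows its own finite-valued function of it. For nonnegative fading, Haghi, Khosravi-Farsani, Aref and Marvasti achieved the capacity region with one common Gaussian stream. We determine how far this form of signaling extends to signed and complex fading. Let $\Delta_p(d)$ be the worst-case rate loss, in nats, of linear precoding with $d$ common Gaussian streams, private Gaussian streams and arbitrary time sharing. First, as $d\to\infty$, we prove that $\Delta_2(d)\sim 1/(4d)$, and that $\Delta_p(d)\sim1/(2d)$ if and only if $p\ge9$. Thus the guarantee of Gaussian random beamforming is asymptotically optimal exactly from nine transmitters on. Second, for transmitter state alphabets of sizes $m_1,\dots,m_p$, we show that $\sum_i m_i-\max_i m_i$ common streams achieve the capacity region and are necessary in the worst case. A variant without private streams answers a question of Miretti, Kobayashi, Gesbert and de Kerret. All lower bounds use one single-antenna receiver.

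## I. Introduction

The capacity region of the Multiple-Access Channel (MAC) with a common message is due to Slepian and Wolf [2], and Willems [3] used it to solve the MAC with conferencing encoders. Liu and Ulukus [4] treated two users under Gaussian fading with perfect channel state information. Haghi *et al.* [1] allowed any number of transmitters and receivers, and gave each transmitter its own partial Channel State Information (CSIT).

The optimal signaling in [1] is very simple. One scalar Gaussian stream is common to all transmitters, and each transmitter scales it according to its CSIT and adds a private stream. The converse replaces the correlation of every two inputs by its Cauchy–Schwarz bound. This step is valid because the fading coefficients in [1] are nonnegative.

Miretti *et al.* [5] later studied complex fading with two transmitters and a two-antenna receiver. For CSIT alphabets of sizes $m_1,m_2$, they achieved capacity with $m_1+m_2$ common streams, and showed that two streams can be strictly suboptimal. They asked whether $m_1+m_2$ streams can be necessary, and left better bounds open. In another line of work, random beamforming [6], [7] simulates many streams with few. In particular, Wu, Ma and So [7] showed that one stream with a complex Gaussian beamformer comes within about $0.83$ bit of the multicast capacity. With $d$ streams, their argument bounds the loss in the present model by $1/(2d)+O(d^{-2})$ nats, for every $p$ and $q$.

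For a fixed number of transmitters, one might expect to do much better. Indeed, if all transmitters have the same CSIT, then $p$ streams lose nothing. We show that with distributed CSIT the worst-case loss has order $1/d$ for every $p\ge2$. Its leading constant is $1/4$ for two transmitters, is strictly below $1/2$ up to eight, and equals $1/2$ from nine on. We also find the exact worst-case number of streams needed for zero loss. The leading constants for $3\le p\le8$ are bounded here but not determined.

The proofs borrow from the theory of low-rank semidefinite programs. Gaps of order $1/d$ for linear objectives over unit vectors, and rounding by normalized projections, appear in [9], [10]. Hard instances built on Hermite expansions appear in [11]. Those lower bounds do not apply here: with average power constraints and time sharing, a linear objective suffers no loss even for $d=1$. Our loss comes from the curvature of the logarithm. For the exact count we use two ideas of Laurent and Varvitsiotis [8], identified in Subsection III-B.

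Section II gives the model. Section III contains the main results, on the loss with $d$ streams (III-A) and on the exact number of streams (III-B). Section IV treats conferencing and gives numerical examples, and Section V concludes. Three lemmas are proved in the appendices.

## II. Preliminaries and Definitions

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, with $\beta=1$ or $2$, respectively. Logarithms are natural, and inner products are linear in the first argument. We write
$$\mathsf C(x)=\tfrac\beta2\log(1+x),\qquad \Psi(y)=y-1-\log y\ge0 .$$
The letter $C$ denotes absolute constants that may change from line to line. For a square-integrable function $f$ of a standard Gaussian vector, $f^{(l)}$ is its Hermite component of degree $l$. We use three standard facts.

- **(F1)** [12] If $x,x'$ are jointly Gaussian standard vectors with $\mathbb E[xx'^{\mathsf T}]=\rho I$, then $\mathbb E[f(x)\mid x']=\sum_l\rho^lf^{(l)}(x')$.
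- **(F2)** [12] A polynomial $Q$ of degree at most $k$ in Gaussian variables satisfies $\|Q\|_s\le(s-1)^{k/2}\|Q\|_2$ for $s\ge2$.
- **(F3)** [13] If such a $Q$ is nonzero, then $\Pr(|Q|\le\epsilon\|Q\|_2)\le Ck\epsilon^{1/k}$.

### A) The fading MAC with common information

There are $p\ge2$ transmitters and $q\ge1$ receivers. One use of the channel is
$$Y_j=\sum_{i=1}^pS_{ji}X_i+Z_j,\qquad j=1,\dots,q. \tag{1}$$
The noises are standard Gaussian over $\mathbb F$ (circularly symmetric if $\mathbb F=\mathbb C$). The state $S\in\mathbb F^{q\times p}$ is i.i.d. over time, is independent of the noise, has finite second moments, and is known to the receivers.

Transmitter $i$ observes $E_i=\xi_i(S)\in\{1,\dots,m_i\}$, where each letter has positive probability. Its input depends on the common message, its private message and the current $E_i$. Its expected average power is at most $P_i$. Every receiver decodes all messages. The capacity region of tuples $(R_0,\dots,R_p)$ is denoted by $\mathcal C$, and we put $N=\sum_im_i$.

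### B) Signaling with $d$ common streams

A *$d$-stream policy* consists of vectors $g_i(e)\in\mathbb F^d$ and numbers $\gamma_i(e)\ge0$. It prescribes the inputs
$$X_i=g_i(E_i)^{\mathsf T}U+\sqrt{\gamma_i(E_i)}\,V_i, \tag{2}$$
where $U\in\mathbb F^d$ and $V_1,\dots,V_p\in\mathbb F$ are independent and standard Gaussian. The transmitted power is $\varphi_i=|g_i|^2+\gamma_i$, and the signal power at receiver $j$ is
$$T_j=\Big|\sum_iS_{ji}g_i(E_i)\Big|^2+\sum_i|S_{ji}|^2\gamma_i(E_i). \tag{3}$$

A *$d$-stream scheme* is a random policy, independent of the state and known to all terminals, with $\mathbb E\varphi_i(E_i)\le P_i$. This allows arbitrary time sharing. Its region consists of the nonnegative tuples such that, for all $j$ and all $\Lambda\subseteq\{1,\dots,p\}$,
$$\sum_{k\in\Lambda}R_k\le\mathbb E\,\mathsf C\Big(\sum_{k\in\Lambda}|S_{jk}|^2\gamma_k(E_k)\Big),\qquad \sum_{k=0}^pR_k\le\mathbb E\,\mathsf C(T_j). \tag{4}$$
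We call these the *private* and *total* bounds. Let $\mathcal R_d$ be the closure of the union of these regions. The signaling [1, (24)] is a one-stream policy, and [1, Theorem 1] gives $\mathcal R_1=\mathcal C$ for nonnegative fading.

The *worst-case loss* is
$$\Delta_p(d)=\sup\ \max_{R\in\mathcal C}\ \min_{R'\in\mathcal R_d}\ \sum_{k=0}^p|R_k-R_k'|. \tag{5}$$
The supremum is over all $q$, fading laws, finite-valued CSIT maps and powers.

Our examples have $q=1$ and $P_i=1$. For a policy on such a channel, write $\Phi=p^{-1}\sum_i\mathbb E\varphi_i(E_i)$. Averaging over the random policy gives the following observation.

**(O)** If $\lambda\ge0$ and every $d$-stream policy satisfies $\mathbb E\log(1+T)\le K+\lambda(\Phi-1)$, then every point of $\mathcal R_d$ has total rate at most $\beta K/2$.

## III. Main Results

We first record the capacity region. It is a routine extension of [1, Theorem 1] and [5, Theorem 4].

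*Proposition 1:* $\mathcal C$ is the union of the regions (4) over deterministic $N$-stream policies that meet the power constraints. Moreover, $\mathcal R_d\subseteq\mathcal C$ for every $d$.

*Proof of Proposition 1:* By [1, Lemma 1], $\mathcal C$ lies in the closed union of the regions
$$\sum_{k\in\Lambda}R_k\le I(X_\Lambda;Y_j|X_{\Lambda^c},U,S),\qquad\sum_{k=0}^pR_k\le I(X_1,\dots,X_p;Y_j|S)$$
over laws $P_SP_U\prod_iP_{X_i|U,E_i}$ that meet the power constraints. By [1, (21)], these bounds are achievable for the inputs (2), where they equal (4). Neither proof uses that the fading is nonnegative or real.

For an arbitrary such law, consider the $N$ functions $\mathbb E[X_i|U,E_i=e]$ in $L^2(P_U)$. Choose vectors $g_i(e)\in\mathbb F^N$ with the same Gram matrix, and put $\gamma_i(e)=\mathbb E_U\operatorname{Var}(X_i|U,E_i=e)$. Given $S$, the signal at receiver $j$ has second moment $T_j$. Also, the variance of $\sum_{k\in\Lambda}S_{jk}X_k$ given $(U,S)$, averaged over $U$, is $\sum_{k\in\Lambda}|S_{jk}|^2\gamma_k(E_k)$. The Gaussian entropy bound and Jensen's inequality give (4). The union is closed because the feasible policies form a compact set.

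Finally, averaging the Gram matrices and the $\gamma_i$ of a scheme gives an $N$-stream policy. By concavity, its bounds are at least those of the scheme. ∎

### III-A) The loss with $d$ common streams

*Theorem 1:* For either field $\mathbb F$, the following hold as $d\to\infty$.

I) For two transmitters,
$$\Delta_2(d)=\frac{1+o(1)}{4d}.$$

II) Uniformly in $p\ge9$,
$$\Delta_p(d)=\frac{1+o(1)}{2d}.$$

III) There is an absolute constant $\eta>0$ such that, for $3\le p\le8$,
$$\frac{1-1/p-o(1)}{2d}\le\Delta_p(d)\le\frac{1-\eta+o(1)}{2d}.$$

The lower bounds hold already for the common-message rate of channels with one receiver and finitely many real fading states.

*Remarks:*

1) The lower bounds concern the signaling (2) with time sharing, as in the definition of $\mathcal R_d$. They are not statements about arbitrary nonlinear codes.

2) The hard channel depends on $d$. Theorem 2 shows that its CSIT alphabets must grow with $d$.

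3) The number nine is the squared slope at the origin of the Chebyshev polynomial $4y^3-3y$. This polynomial enters in (13), and the configuration (6) is an equality case of that bound.

*Proof of Theorem 1:* We first prove the lower bounds by constructing channels, and then prove the upper bounds by projecting an optimal policy.

<u>Converse part</u>: Let $\mathbb F=\mathbb R$, and fix $\epsilon\in(0,1/2)$. Put $M=d^2$ and $\nu=d^{-2}$. A *design* is a jointly Gaussian tuple $(x_1,\dots,x_p)$ of standard vectors in $\mathbb R^M$ with $\mathbb E[x_ix_k^{\mathsf T}]=\rho_{ik}I$. We put $z=p^{-1/2}\sum_ix_i$. We use two designs, each with an associated constant $c$.

*Design A* (any $p$, with $c=1-1/p$). The $x_i$ are independent.

*Design B* ($p=9$, with $c=1$). Take independent standard vectors $y_1,\dots,y_8$, indexed modulo 8, and set
$$x_i=\frac{y_i+y_{i+1}}{\sqrt2}\quad(1\le i\le8),\qquad x_9=-\frac{y_1+\dots+y_8}{\sqrt8}. \tag{6}$$
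The eight cyclically adjacent pairs have correlation $1/2$. The eight pairs containing $x_9$ have correlation $-1/2$, and all other pairs are independent. Moreover, $z=-x_9$.

In both designs,
$$\sum_{i\ne k}\rho_{ik}^{\,l}=0\quad\text{for every odd }l, \tag{7}$$
so $z$ is standard. In Design B, the correlations $\varrho_k$ between $x_k$ and $z$ also satisfy
$$\sum_{k=1}^9\varrho_k^3=8\cdot(1/2)^3+(-1)^3=0. \tag{8}$$

We now define a channel with unit powers and two modes. For the moment, the CSIT is continuous and is given to the receiver along with $S$.

- In mode 0, of probability $1-\epsilon$, draw $(x_i)$ from the design and put $\alpha^2=1/(p\nu)$.
- In mode 1, of probability $\epsilon$, draw $(x_i)$ with $\rho_{ik}=1/2$ for all $i\neq k$, and put $\alpha^2=2/(p(p+1)\nu)$.

Independently, draw fair signs $\sigma_1,\dots,\sigma_p$ and a uniform permutation $\pi$. Set
$$S_i=\alpha\sigma_i,\qquad E_i=\sigma_ix_{\pi(i)}.$$
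Write $u=\nu T$, so that $\log(1+T)=\log(\nu+u)-\log\nu$. Mode 1 forces a good policy to be almost linear in the CSIT. Mode 0 then forces $u$ to fluctuate.

*Lemma 1:* Every measurable $d$-stream policy with $\Phi<\infty$ satisfies
$$\mathbb E\log(\nu+u)\le\Phi-1-\frac{(1-\epsilon)c-o(1)}d ,$$
where the $o(1)$ term depends only on $d$, $p$ and $\epsilon$.

*Proof:* See Appendix I.

For comparison, take the $M$-stream policy $g_i(x)=x/\sqrt M$, $\gamma_i=0$. It has unit powers, and in both modes $u$ is distributed as $\chi_M^2/M$. Hence it has $\mathbb E\log(\nu+u)\ge-O(d^{-2})$.

Next we bring the channel into the model of Section II. Quantize each $E_i$ by a finite partition of $\mathbb R^M$. This only restricts the policies, so Lemma 1 remains valid. Replace the comparison policy by its conditional mean on each cell, which does not increase the power. For fine partitions these means converge in $L^2$. Since $y\mapsto\log(\nu+|y|^2)$ is Lipschitz, we can keep the resulting change of rate below $d^{-2}$.

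The tuple $(S,E_1,\dots,E_p)$ now has finitely many values. In each of them, multiply $S$ by a number in $[1,1+d^{-2}]$, chosen so that the resulting vectors are distinct. Then each $E_i$ is a function of $S$, and $\log(1+T)$ changes by at most $2d^{-2}$ for every policy.

By (O), the common-message capacity of this channel exceeds every total rate in $\mathcal R_d$ by at least $((1-\epsilon)c-o(1))/(2d)$. Since $\epsilon$ is arbitrary,
$$\liminf_{d\to\infty}2d\,\Delta_p(d)\ge c. \tag{9}$$
Adding transmitters with zero gain extends Design B to every $p\ge9$.

For $\mathbb F=\mathbb C$, use the real fading law constructed for $2d$ streams. A complex $d$-stream policy has the same $T$ as a real $2d$-stream policy. The factor $\beta/2$ doubles, so (9) holds again. This proves all the lower bounds.

<u>Achievability part</u>: Fix a feasible $N$-stream policy. It suffices to find $d$-stream schemes with the same $\gamma_i$ whose total bounds are smaller by at most the claimed amount, up to closure. Indeed, the private bounds are then unchanged, and any rate tuple can be scaled down to meet the new total bounds.

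The vectors $(\mathbb E\mathsf C(T'_j))_{j\le q}$ of such schemes form a convex set. By separation, it is enough to bound the loss in $\sum_j\mu_j\mathbb E\mathsf C(T_j)$ for each probability vector $\mu$. Fix $\mu$, regard $j$ as random with law $\mu$, and drop it from the notation.

Write $g_i(e)=r_i(e)x_i(e)$ with $r_i(e)\geq0$ and unit vectors $x_i(e)\in\mathbb F^N$. Keeping $r_i$ and $\gamma_i$ fixed, we may replace these unit vectors by ones that maximize $\mathbb E\log(1+T)$. For each state, put
$$x_i=x_i(E_i),\qquad h_i=\frac{S_ir_i(E_i)}{\sqrt{1+T}},\qquad z=\sum_ih_ix_i,\qquad H=\sum_i|h_i|^2 .$$
Then $|z|<1$. Replacing the Gram matrix $\Gamma$ of the $N$ unit vectors by $(1-t)\Gamma+tI$ multiplies $1+T$ by $1+t(H-|z|^2)$. Optimality at $t=0$ gives
$$\mathbb EH\le\mathbb E|z|^2\le1. \tag{10}$$

Let $n=\beta d$. Our time-sharing variable is a $d\times N$ matrix $G$ with independent centered $\mathbb F$-Gaussian entries of variance $1/d$. For a unit vector $x$, the variable $W=|Gx|^2$ is distributed as $\chi_n^2/n$. We use the policies
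$$g_i'(e)=r_i(e)f(Gx_i(e)),\qquad\text{where }\mathbb E|f(Gx)|^2=1.$$
They preserve the average powers and multiply $1+T$ by
$$Q=1-|z|^2+\Big|\sum_ih_if(Gx_i)\Big|^2 .$$
The rate loss is $-\frac\beta2\mathbb E\log Q$. Thus a bound $-\mathbb E\log Q\le a/n$ means a loss of at most $a/(2d)$. We make three choices of $f$.

*Any $p$.* Take $f(y)=y$, which is the Gaussian randomization of [7]. Then $Q=1-|z|^2+|z|^2W$, and concavity gives $\log Q\ge|z|^2\log W$. Therefore
$$\Delta_p(d)\le-\frac\beta2\,\mathbb E\log\frac{\chi_n^2}n=\frac1{2d}+O(d^{-2}). \tag{11}$$
This completes Part II.

*The case $p=2$.* Take $f(y)=y/|y|$. We need the following estimate, whose uniformity near $\rho=-1$ is essential.

*Lemma 2:* Let $a,b$ be unit vectors with $\rho=\operatorname{Re}\langle a,b\rangle\in(-1,1)$, and let $\rho'=\operatorname{Re}\langle Ga,Gb\rangle/(|Ga||Gb|)$. For all $n$ above an absolute constant,
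$$\log(1+\rho)-\mathbb E\log(1+\rho')\le\frac{1-\rho}{2n}+Cn^{-3/2}.$$

*Proof:* See Appendix II.

Let $a,b$ be $x_1,x_2$ multiplied by the phases of $h_1,h_2$, and put $\kappa=2|h_1h_2|/(1-|z|^2+H)\in[0,1)$. Then
$$Q=\frac{1+\kappa\rho'}{1+\kappa\rho},\qquad\frac1{1+\kappa\rho}=1-|z|^2+H .$$
If $\rho=\pm1$, then $Q=1$. Otherwise, bound the convex function $y\mapsto\log(1-\kappa+\kappa e^y)$ from below by its tangent at $y=\log(1+\rho)$. With Lemma 2, this gives
$$-\mathbb E_G\log Q\le\frac{\kappa(1+\rho)}{1+\kappa\rho}\Big(\frac{1-\rho}{2n}+Cn^{-3/2}\Big)\le(1-|z|^2+H)\Big(\frac1{2n}+2Cn^{-3/2}\Big).$$
By (10), the first factor on the right has mean at most one. This completes Part I.

*The case $p\le8$.* For $0<s\le1/3$, put
$$F(y)=\Big(|y|^2-1-\frac2n\Big)y,\qquad v=\frac2n+\frac4{n^2},\qquad f(y)=\frac{y-sF(y)}{\sqrt{1+s^2v}} .$$
The second and third central moments of $W$ are $2/n$ and $8/n^2$. Hence, for $y=Gx$,
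$$\mathbb E\langle y,F(y)\rangle=0,\qquad\mathbb E|F(y)|^2=\mathbb E\big[(|y|^2-1)\langle y,F(y)\rangle\big]=v. \tag{12}$$
In particular, $\mathbb E|f(y)|^2=1$. For $z\ne0$, let
$$b_i=\langle x_i,z/|z|\rangle,\qquad J=|z|^3\operatorname{Re}\sum_ih_ib_i|b_i|^2,$$
and let $J=0$ for $z=0$.

*Lemma 3:* For $p\le8$ and every state,
$$-\mathbb E_G\log Q\le\frac{|z|^4}n-2svJ+\frac{Cs^2(1+H)}n+Cn^{-3/2}.$$

*Proof:* See Appendix III.

We have $\sum_ih_ib_i=|z|$, and $|4y^3-3y|\le1$ on $[0,1]$. Therefore
$$4J=3|z|^4+|z|^3\operatorname{Re}\sum_ih_ib_i(4|b_i|^2-3)\ \ge\ 3|z|^4-\sqrt{pH}. \tag{13}$$
Insert (13) in Lemma 3 and average over the state. By (10), and since $s\le1/3$,
$$-n\,\mathbb E\log Q\le(1-3s)\mathbb E|z|^4+s\sqrt p+Cs^2+o(1)\le1-s(3-\sqrt8)+Cs^2+o(1).$$
A sufficiently small absolute constant $s$ gives Part III. ∎

### III-B) The exact number of common streams

*Theorem 2:* Fix $\mathbb F$, $p\ge2$ and alphabet sizes $m_1,\dots,m_p$. Let $r=\sum_im_i-\max_im_i$.

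I) Every channel with these alphabet sizes has $\mathcal R_r=\mathcal C$, even without time sharing. Some such channel with $q=1$ has $\mathcal R_d\ne\mathcal C$ for all $d<r$.

II) Suppose that private streams are forbidden, that is, $\gamma_i\equiv0$. Then $r+1$ streams always achieve the common-message capacity, without time sharing. For some such channel with $q=1$, schemes with at most $r$ streams stay bounded away from that capacity.

*Remarks:*

1) Part II answers the question in [5]. The worst-case number of streams in that model is $\min(m_1,m_2)+1$, in place of the bound $m_1+m_2$. Indeed, the reduction below preserves the input covariance in every state, so it applies with two receive antennas. The example embeds by giving the second antenna zero gain.

2) The reduction is an instance of the treewidth bound on Gram dimension [8, Lemma 3]. Linear dependencies are used to fix unspecified inner products in [8, Lemma 4]. The additional step here is a fading law that forces any prescribed correlations between the transmitters, even under time sharing.

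*Proof of Theorem 2:* Assume that $m_1$ is the largest size. For a policy, let $\hat g_i(e)\in\mathbb F^d\oplus\mathbb F^p$ be $g_i(e)$ followed by $\sqrt{\gamma_i(e)}$ times the $i$th coordinate vector. Then $T_j=|\sum_iS_{ji}\hat g_i(E_i)|^2$.

<u>Achievability part</u>: Start with a policy from Proposition 1. The vectors $g_i(e)$ with $i\ge2$ span a space of dimension at most $r$. Project each $g_1(e)$ onto this space, and add the squared norm of the residual to $\gamma_1(e)$. The powers and all $T_j$ are unchanged, and the private bounds do not decrease. This gives the first claim of Part I.

For Part II, apply the same projection to the vectors $\hat g_i(e)$. Replace each residual by a vector of equal length along one new orthogonal axis. This preserves all norms and all inner products between different transmitters, and it uses at most $r+1$ dimensions.

<u>Converse part</u>: Let $a_i(e)$ be any unit vectors, viewed as a reference policy without private streams. We construct a channel with unit powers for this policy.

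Let $\Omega=\{0,\pm1\}$ in the real case and $\Omega=\{0,\pm1,\pm\sqrt{-1}\}$ in the complex case. Draw independently a uniform CSIT tuple $\mathbf e=(e_1,\dots,e_p)$, a uniform $\omega\in\Omega^p\setminus\{0\}$ and a fair sign $\sigma$. Put
$$A^*=\Big|\sum_i\omega_ia_i(e_i)\Big|^2\le p^2,\qquad w=\frac{1+\sigma\eta_{\mathbf e,\omega}}{2p^2},\qquad\alpha=\sqrt{\frac w{1-wA^*}},\qquad S=\alpha\omega .$$
Choose the numbers $\eta_{\mathbf e,\omega}\in(0,1)$ one at a time so that all values of $\alpha$ are distinct. This is possible because $\alpha$ is strictly increasing in $w$. Since $\alpha=\max_i|S_i|$, the CSIT is a function of $S$.

For any policy, let $A=|\sum_i\omega_i\hat g_i(e_i)|^2$. Its received power is $T=\alpha^2A$, and that of the reference is $T^*=\alpha^2A^*$. Since $\alpha^2/(1+T^*)=w$,
$$\log\frac{1+T}{1+T^*}=w(A-A^*)-\Psi\Big(\frac{1+T}{1+T^*}\Big).$$
The mean of $w$ given $(\mathbf e,\omega)$ is constant. The coordinates of $\omega$ are centered and uncorrelated, with equal variances. Hence, for a constant $\lambda>0$,
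$$\mathbb E\log(1+T)=\mathbb E\log(1+T^*)+\lambda(\Phi-1)-\mathcal D,\qquad\mathcal D=\mathbb E\,\Psi\Big(\frac{1+T}{1+T^*}\Big). \tag{14}$$

The function $\mathcal D$ is continuous and nonnegative. It tends to infinity when any $\varphi_i(e)$ does, because $\omega$ can be a coordinate vector. So if no admissible $d$-stream policy has $\mathcal D=0$, then $\mathcal D$ has a positive minimum. Averaging (14) as in (O) then gives a positive gap to the common-message capacity.

It remains to bound $d$ when $\mathcal D=0$. In that case $A=A^*$ for all $(\mathbf e,\omega)$. Taking $\omega$ with one or two nonzero coordinates gives
$$|\hat g_i(e)|=1,\qquad\langle\hat g_i(e),\hat g_k(e')\rangle=\langle a_i(e),a_k(e')\rangle\quad(i\ne k). \tag{15}$$

For Part I, let the $r$ vectors $a_i(e)$ with $i\ge2$ be orthonormal, and let
$$a_1(k)=\frac1{\sqrt{p-1}}\sum_{i\ge2}a_i(\min\{k,m_i\}),\qquad1\le k\le m_1. \tag{16}$$
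Each relation (16) involves one vector per transmitter. The squared norm of the difference of its two sides is therefore fixed by (15), so the $\hat g_i(e)$ satisfy the same relations. Their last $p$ coordinates show that all $\gamma_i(e)$ vanish.

Now let $i\ge2$ and $e<e'\le m_i$. Take the inner product of the relation for $k=e$ with $\hat g_i(e')$. By (15), this yields $\langle\hat g_i(e),\hat g_i(e')\rangle=0$. Thus the $r$ vectors $g_i(e)$ with $i\ge2$ are orthonormal, and $d\ge r$.

For Part II, replace $a_1(m_1)$ by a new unit vector orthogonal to all the others. The last paragraph used only relations with $k<m_1$, and now $\gamma_i\equiv0$ by assumption. So the same $r$ vectors are orthonormal. By (15), $g_1(m_1)$ is a further unit vector orthogonal to them, and $d\ge r+1$. ∎

## IV. Conferencing Encoders and Numerical Examples

Consider $p=2$ and $q=1$, with conferencing links of capacities $C_{12},C_{21}$ that are used before the CSIT arrives, as in [1, Theorem 2]. Willems' message splitting turns a scheme into the region
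$$\begin{aligned}
R_1&\le\mathbb E\mathsf C(|S_1|^2\gamma_1)+C_{12},\qquad R_2\le\mathbb E\mathsf C(|S_2|^2\gamma_2)+C_{21},\\
R_1+R_2&\le\min\big\{\mathbb E\mathsf C(|S_1|^2\gamma_1+|S_2|^2\gamma_2)+C_{12}+C_{21},\ \mathbb E\mathsf C(T)\big\}.
\end{aligned}\tag{17}$$

*Corollary:* In the worst case over channels and link capacities, the regions (17) with $d$ common streams lose $(1+o(1))/(4d)$ nats, in the sense of (5). For given CSIT alphabets, $\min(m_1,m_2)$ common streams achieve the capacity region and are necessary in the worst case.

*Proof:* The outer bound [1, Lemma 4] consists of the mutual informations in the proof of Proposition 1, with link capacities added as in (17). Its proof does not use the sign of the fading. Hence $N$-stream policies in (17) give the capacity region.

Our reductions never decrease the $\gamma_i$, so both upper bounds carry over. For the lower bounds, take the same examples with both link capacities above the common-message capacity. Then only the bound $\mathbb E\mathsf C(T)$ is active. ∎

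As a numerical example, let two transmitters have four bits of CSIT each. The bound in [5] uses 32 streams. The exact worst-case number is 17 without private streams and 16 with them. With nonnegative fading, one common stream suffices [1].

For approximate optimality, (11) shows that one stream with time sharing loses at most $0.92$ bit under real fading and $0.84$ bit under complex fading. To guarantee a small loss of $\delta$ nats for all finite CSIT alphabets, two transmitters need $(1+o(1))/(4\delta)$ streams. Nine or more transmitters need asymptotically twice as many.

## V. Conclusion

The single common stream of [1] does not achieve capacity under general signed fading with distributed CSIT, and neither does any fixed number of Gaussian streams. We determined the exact worst-case number of streams for all finite CSIT alphabets. We also determined the asymptotic worst-case loss with $d$ streams for $p=2$ and for all $p\ge9$. The random beamforming guarantee can be improved in its leading constant precisely when $p\le8$. The constants for $3\le p\le8$ remain open.

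## Appendix I: Proof of Lemma 1

Write $\mathbb E_0$ and $\mathbb E_1$ for expectations in the two modes. Implied constants may depend on $p$ and $\epsilon$, but not on the policy.

*Step 1: The policy is almost linear.* Let $Gx=p^{-1}\sum_ig_i^{(1)}(x)$, so that $G$ is here a deterministic $d\times M$ matrix. Put
$$\delta_i(x)=g_i(x)-Gx,\qquad D=\frac1p\sum_i\mathbb E\big[|\delta_i(x)|^2+\gamma_i(x)\big].$$
Since $\sum_i\delta_i$ has no linear component, $\Phi=\|G\|_F^2+D$.

Averaging over the signs keeps only the odd parts of the $g_i$ in the cross terms of $T$. By (F1), the cross term for $i\ne k$, given $\pi$, has mean
$$\alpha^2\sum_{l\text{ odd}}\rho_{\pi(i)\pi(k)}^{\,l}\langle g_i^{(l)},g_k^{(l)}\rangle_{L^2}.$$
In mode 0 this averages to zero over $\pi$, by (7). Hence $\mathbb E_0u=\Phi$.

For mode 1, note that $\sum_{i\ne k}\langle g_i^{(l)},g_k^{(l)}\rangle_{L^2}$ is at most $p(p-1)\|G\|_F^2$ when $l=1$. For every $l$ it is at most $(p-1)\sum_i\|g_i^{(l)}\|_2^2$. Therefore
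$$\mathbb E_1u\le\frac2{p+1}\Big[\Phi+(p-1)\Big(\frac{\|G\|_F^2}2+\frac D8\Big)\Big]=\Phi-\frac{3(p-1)}{4(p+1)}D\le\Phi-\frac D4 .$$
Using $\log y=y-1-\Psi(y)$, we obtain
$$\mathbb E\log(\nu+u)\le\nu+\Phi-1-L,\qquad L=(1-\epsilon)\mathbb E_0\Psi(\nu+u)+\frac{\epsilon D}4. \tag{18}$$

If $L>1/d$, the lemma follows. Otherwise $D=O(1/d)$, and Jensen's inequality gives $\Psi(\nu+\Phi)\le2/d$. Thus $\|G\|_F^2=1+o(1)$. Since $G$ has rank at most $d$,
$$\tau:=\|G^{\mathsf T}G\|_F\ge\frac{\|G\|_F^2}{\sqrt d}=\frac{1+o(1)}{\sqrt d}. \tag{19}$$

*Step 2: The nonlinear parts cannot cancel the fluctuation.* From now on we work in mode 0. Put $\zeta=p^{-1/2}\sum_i\sigma_i\delta_i(E_i)$. Then
$$u=|Gz|^2+2\langle Gz,\zeta\rangle+w,\qquad w=|\zeta|^2+\frac1p\sum_i\gamma_i(E_i),\qquad\mathbb E_0w\le(p+1)D. \tag{20}$$
Define
$$\theta=\frac1p\sum_{i\ne k}\langle Gx_i,Gx_k\rangle\ \ \text{in Design A},\qquad\theta=|Gz|^2-\|G\|_F^2\ \ \text{in Design B}.$$
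A direct computation gives, in both cases,
$$\mathbb E_0\theta=0,\qquad\mathbb E_0\theta^2=\mathbb E_0\big[\theta|Gz|^2\big]=2c\tau^2. \tag{21}$$
We claim that also
$$\mathbb E_0\big[\theta\langle Gz,\zeta\rangle\big]=0. \tag{22}$$

Let $\bar\delta$ be the odd part of $p^{-1}\sum_i\delta_i$. It is orthogonal to all polynomials of degree at most two. Averaging over the signs and the permutation gives
$$\mathbb E_0[\zeta\mid x_1,\dots,x_p]=p^{-1/2}\sum_k\bar\delta(x_k).$$

In Design A, the $x_k$ are independent and $\theta\,Gz$ has degree at most two in each of them. This proves (22) in that case. In Design B, $\theta\,Gz=P(z)$ for a cubic vector polynomial $P$. By (F1) and (8),
$$\sum_k\mathbb E_0\langle P(z),\bar\delta(x_k)\rangle=\Big(\sum_k\varrho_k^3\Big)\langle P^{(3)},\bar\delta^{(3)}\rangle_{L^2}=0 .$$

*Step 3: The fluctuation costs rate.* Let $\Theta=\theta/(\sqrt{2c}\,\tau)$ and $\Theta'=\Theta\,\mathbf 1\{|\Theta|\le d^{1/4}\}$. By (F2), every fixed moment of $\Theta$ and of $|Gz|^2$ is bounded. In particular, $\|\Theta-\Theta'\|_4=O(d^{-2})$. Equations (20)–(22) and Hölder's inequality give
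$$\mathbb E_0[\Theta'(\nu+u)]\ge\sqrt{2c}\,\tau-O(d^{-2})-d^{1/4}(\nu+\mathbb E_0w)=\sqrt{2c}\,\tau-O(d^{-3/4}).$$

For $a<1$ and $y>0$, the inequality $\Psi((1-a)y)\ge0$ reads
$$\Psi(y)\ge ay+\log(1-a).$$
Apply it with $y=\nu+u$ and $a=\sqrt{2c/d}\,\Theta'$. For large $d$ we have $|a|\le1/2$, so $\mathbb E_0\log(1-a)=-c/d+O(d^{-3/2})$. By (19),
$$\mathbb E_0\Psi(\nu+u)\ge\frac{2c\tau}{\sqrt d}-\frac cd-O(d^{-5/4})\ge\frac{c-o(1)}d .$$
Substitution in (18) completes the proof. ∎

## Appendix II: Proof of Lemma 2

Write
$$b=\rho a+\sqrt{1-\rho^2}\,\big(k\sqrt{-1}\,a+k'a'\big),$$
where $a'$ is a unit vector orthogonal to $a$, and $k,k'$ are real with $k^2+k'^2=1$. In the real case $k=0$.

Identify $\mathbb F^d$ with $\mathbb R^n$, and rescale $G$ so that its real coordinates are standard. Put $\chi=|Ga|$. The component of $Gb$ along $Ga$ is $\rho\chi+\sqrt{1-\rho^2}\,k'\zeta_0$. The orthogonal component has length $\sqrt{1-\rho^2}\,L$, where
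$$L^2=k^2\chi^2+2kk'\chi\zeta_1+k'^2|\zeta|^2 .$$
Here $\zeta_0\in\mathbb R$ and $\zeta=(\zeta_1,\dots,\zeta_{n-1})$ are standard Gaussian, and $\chi,\zeta_0,\zeta$ are independent.

Set $t=\rho/\sqrt{1-\rho^2}$, and define $t'$ from $\rho'$ in the same way. Then
$$t'=e^{A_1}t+A_2,\qquad A_1=\log(\chi/L),\qquad A_2=k'\zeta_0/L .$$
We have $L^2\ge(1-|\zeta_1|/|\zeta|)\min(\chi^2,|\zeta|^2)$. Hence every fixed negative moment of $L^2/n$ is bounded for large $n$, uniformly in $k$.

The variable
$$B=\frac{L^2}{\chi^2}-1=\frac{2kk'\zeta_1}\chi+k'^2\Big(\frac{|\zeta|^2}{\chi^2}-1\Big)$$
has mean $k'^2/(n-2)$ and second moment $4k'^2/n+O(n^{-2})$. Each of its fixed $L^s$ norms is $O(n^{-1/2})$. Since $A_1=-\frac12\log(1+B)$, the same norm bound holds for $A_1$ and $A_2$. Up to errors $O(n^{-3/2})$,
$$\mathbb EA_1=\frac{k'^2}{2n},\qquad\mathbb EA_1^2=\mathbb EA_2^2=\frac{k'^2}n .$$
Also $\mathbb EA_2=\mathbb E[A_1A_2]=0$, by the symmetry of $\zeta_0$.

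Now $\log(1+\rho)=\ell(t)$, where $\ell(t)=\operatorname{arsinh}t-\frac12\log(1+t^2)$. For $j=1,2,3$, the $j$th derivative of $\ell$ is at most $C(1+|t|)^{-j}$ in absolute value. Consequently, the partial derivatives of orders one to three of $(a_1,a_2)\mapsto\ell(e^{a_1}t+a_2)$ are bounded by $C(1+|a_2|)^3$, uniformly in $t$. Taylor's formula gives
$$\mathbb E\ell(t')-\ell(t)=\frac{k'^2}{2n}\big[2t\ell'(t)+(1+t^2)\ell''(t)\big]+O(n^{-3/2}).$$
The bracket is the derivative of $(1+t^2)\ell'(t)=\sqrt{1+t^2}-t$, which equals $\rho-1$. Since $k'^2\le1$, the lemma follows. ∎

## Appendix III: Proof of Lemma 3

We begin with a general estimate. Let $Q_0$ be a nonnegative polynomial of degree at most six in Gaussian variables, with mean $m\ge1$ and variance $\sigma^2$. Then
$$-\mathbb E\log Q_0\le\min\{C,\ \sigma^2/2+C\sigma^3\}. \tag{23}$$

Indeed, by (F3), the positive part of $\log(m/Q_0)$ has bounded second moment. This gives the first bound. For the second, put $\zeta=Q_0/m-1$ and use
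$$-\log(1+\zeta)\le-\zeta+\frac{\zeta^2}2+C|\zeta|^3+\mathbf 1\{\zeta<-\tfrac12\}\log\frac m{Q_0}.$$
By (F2), $\mathbb E|\zeta|^3\le C\sigma^3$ and $\Pr(\zeta<-\frac12)\le C\sigma^6$. The Cauchy–Schwarz inequality bounds the mean of the last term by $C\sigma^3$, which proves (23).

Now fix the state. Let
$$B=\sum_ih_iF(Gx_i),\qquad Q_0=1-|z|^2+|Gz-sB|^2,\qquad K=\frac{s^2H}n .$$
Since $Q\ge Q_0/(1+s^2v)$, it suffices to show that
$$-\mathbb E\log Q_0\le\frac{|z|^4}n-2svJ+CK+Cn^{-3/2}. \tag{24}$$
Expand
$$Q_0-1=\big(|Gz|^2-|z|^2\big)-2s\operatorname{Re}\langle Gz,B\rangle+s^2|B|^2. \tag{25}$$
The $L^4$ norm of $|B|$ is at most $C\sum_i|h_i|/\sqrt n\le C\sqrt{H/n}$. So the three terms in (25) have $L^2$ norms $|z|^2\sqrt{2/n}$, $O(\sqrt K)$ and $O(K)$, respectively.

Suppose that $z\ne0$, and let $y=Gz/|z|$. The real coordinates of $F(y)$ are pure Hermite polynomials of degree three in $\sqrt n\,y$. Also, $F$ commutes with multiplication by scalars of modulus one. Hence (F1) gives
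$$\mathbb E[F(Gx_i)\mid y]=b_i|b_i|^2F(y).$$
By (12), the second term of (25) has mean zero, and its product with the first term has mean $-2svJ$. Both statements are trivial for $z=0$. In particular, $\mathbb EQ_0\ge1$.

If $K\le1$, these estimates give
$$\sigma^2\le\mathbb E(Q_0-1)^2\le\frac{2|z|^4}n-4svJ+CK,\qquad\sigma^3\le C(n^{-3/2}+K).$$
The second bound in (23) then proves (24).

If $K>1$, then $|J|\le\sqrt{8H}$ implies $sv|J|\le C\sqrt K\le CK$. The first bound in (23) proves (24) after enlarging $C$. ∎
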